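# Comparing All Pairs of Distributions, with Consistent Decisions and False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the comparison of every pair among $K$ distributions, given one sample from each. Lee, Dobriban and Tchetgen Tchetgen (2025) controlled the false discovery rate (FDR) for comparisons with a single reference. They asked whether all pairs can be compared, reusing the data, without contradictory decisions. We show that this is possible at a cost that vanishes as $K$ grows. The Benjamini–Hochberg procedure, applied to pairwise batch conformal $p$-values at a random level between $\{1-O(\sqrt{\log K/K})\}\alpha$ and $\alpha$, has directional FDR at most $\alpha$ for all sample sizes and all distributions. Its conclusions always agree with one ordering of the groups. We also give a nonrandomized step-down version.

The unmodified procedure can inflate the FDR by a factor of order $\log K$, and the width of our randomization has the smallest possible order. The proof rests on a new inequality for $M$ $p$-values, each negatively regression dependent with at most $\Delta$ others and positively with the rest: the relative excess FDR, integrated over the logarithm of the level, is at most $\Delta\log(2M)/M$. The method also covers pairwise pooled $t$-tests and Fisher exact tests.

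## 1 Introduction

Suppose that we have samples from $K$ groups, such as treatments or study sites, and none of them is a natural control. We would like to report which groups exceed which others, with a finite-sample bound on the FDR and no model for the data.

When a reference group is available, Lee, Dobriban and Tchetgen Tchetgen (2025) solve this problem with batch conformal $p$-values. They prove that these are positively regression dependent, so that the Benjamini–Hochberg (BH) procedure applies. Their closing question is whether one can test all pairs, reuse every sample, and return decisions that do not contradict one another.

Positive dependence fails in that problem. If group $i$ is unusually high by chance, the evidence that $i$ exceeds $j$ becomes stronger, while the evidence that $k$ exceeds $i$ becomes weaker. The general remedy of Benjamini and Yekutieli (2001) divides the level by about $2\log K$. We determine how much this negative dependence costs. Our contributions are as follows.

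**Distribution-free comparison of all pairs, at a vanishing cost.** We give a procedure with FDR at most $\alpha$ whose conclusions contain no cycle. On every dataset, it makes all the discoveries of BH at level $\alpha/(1+\delta)$, where $\delta=O(\sqrt{\log K/K})$. Sample sizes may be unequal, ties are allowed, and conclusions in the wrong direction count as errors. We make no assumption on the number or strength of the differences.

**An extension of the positive dependence theorem.** We prove a general inequality for BH when a few of the dependencies are negative. For all pairs, it shows that ordinary BH is nearly valid outside a small set of levels. The proof counts the fixed points of the rejection count along a monotone path of datasets.

**Matching lower bounds.** At the exceptional levels, BH with pairwise median tests can have FDR of order $\alpha\log K$. Thus a fixed rescaling of the level must be as severe, in order, as the Benjamini–Yekutieli correction. Our inequality and the width $\delta$ are both sharp up to constants.

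**The limits of consistency.** One could also require the non-rejected equalities to be transitive. We show that this stronger requirement can eliminate nearly all power.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. The standard normal distribution function is $\Phi$, and $\le_{\rm st}$ denotes stochastic order. The letters $c,c'$ denote positive absolute constants that may change between occurrences.

### 1.2 Problem setup

We observe $K\ge2$ independent samples. Sample $k$ consists of $n_k$ i.i.d. real scores $S^{(k)}_1,\dots,S^{(k)}_{n_k}$ with an arbitrary distribution $P_k$. The scores may be obtained from general observations through a function fixed in advance.

Let $E$ be a set of $M$ ordered pairs of distinct groups. We test
$$H_{ij}:\ P_i\le_{\rm st}P_j,\qquad (i,j)\in E .$$
Our main case is *all pairs*, where $M=K(K-1)$. Let $E_0$ index the true nulls, and put $\pi_0=|E_0|/M$. The FDR of a rejection set $\mathcal R$ is $\mathbb E[|\mathcal R\cap E_0|/(|\mathcal R|\vee1)]$.

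We read a rejection of $H_{ij}$ as "$i$ is above $j$". If $P_i=P_j$, a conclusion in either direction is false. We call $\mathcal R$ *consistent* if it has no directed cycle, that is, if some total ordering of the groups makes all of its conclusions true.

### 1.3 Related work

Williams, Jones and Tukey (1999) advocated BH for pairwise comparisons, and Keselman, Cribbie and Holland (1999) studied it by simulation. The problem lies outside the positive dependence theory of Benjamini and Yekutieli (2001); see Yekutieli (2008). Liu, Leung and Shao (2017) prove asymptotic control for pairwise $t$-statistics as the number of groups grows.

In distribution-free testing, Bates et al. (2023) treat single observations compared with a reference sample, and Lee et al. (2025) treat batches. Lee and Ren (2026) construct consistent orderings with FDR control using e-values. Their targets are unobserved outcomes of individual test points, for which exchangeable calibration data are available.

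The closest general methods are those of Fithian and Lei (2022) and Nguyen and Fithian (2025), discussed in Section 2.2. Su (2018) and Chi, Ramdas and Wang (2022) obtain bounds of order $\alpha\log(1/\alpha)$ for BH under conditions on the null $p$-values. Dobriban (2026) and Lei (2026) show that BH can fail under Gaussian dependence. Xu and Ramdas (2023) use a random level to improve the Benjamini–Yekutieli procedure.

Our lower bound uses a known mechanism, in which other discoveries disappear as a null $p$-value decreases (Guo and Rao, 2008; Lyu and Wang, 2026, Theorem 5.2). The new step is to produce it from independent samples when every pair is tested.

## 2 Methodology and theoretical results

All proofs are in the Appendix.

### 2.1 Review of the BH procedure and batch conformal p-values

For $p\in[0,1]^E$, let $N(t)=\#\{f:p_f\le t\}$ and
$$R_\alpha(p)=\max\{r\in\{0,\dots,M\}:N(\alpha r/M)\ge r\}.$$
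The procedure $\mathrm{BH}(\alpha)$ rejects the $R_\alpha(p)$ hypotheses with $p_f\le\alpha R_\alpha(p)/M$ (Benjamini and Hochberg, 1995). We denote its FDR by $\mathrm{FDR}(\alpha)$.

Fix ranks $\eta_k\in[n_k]$, for instance those of the medians, and let $T_k$ be the $\eta_k$-th smallest score of group $k$. Let $J_{ij}$ count the scores of group $j$ strictly below $T_i$. For two samples from one continuous distribution, $\mathbb P(J_{ij}\ge r)$ equals
$$\varphi_{ij}(r)=\sum_{s=r}^{n_j}\binom{s+\eta_i-1}{\eta_i-1}\binom{n_i+n_j-s-\eta_i}{n_i-\eta_i}\Big/\binom{n_i+n_j}{n_i}.$$
The batch conformal $p$-value of Lee et al. (2025), with $j$ as the reference, is $\varphi_{ij}(J_{ij})$. For medians, the statistic goes back to Mathisen (1943). We use
$$p_{ij}=\begin{cases}\varphi_{ij}(J_{ij}),&T_i>T_j,\\ 1,&T_i\le T_j.\end{cases}\tag{1}$$

### 2.2 Existing methods

**Splitting the samples.** Independent comparisons can be obtained by dividing every sample into $K-1$ parts. This leaves very little data for each test.

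**Correcting for arbitrary dependence.** At most $M/2$ of the all-pairs $p$-values (1) are below one. The Benjamini–Yekutieli argument therefore permits BH at level $\alpha/\sum_{r\le M/2}r^{-1}$. The loss grows with $K$.

**Calibrating or masking.** Fithian and Lei (2022) calibrate a threshold for each hypothesis from a conditional null distribution, and then prune the rejections at random if necessary. Nguyen and Fithian (2025) allow arbitrary dependence between neighbors in a graph and positive dependence elsewhere. Their procedures ignore the neighbors of a hypothesis when deciding on it. These ideas can be applied to pairwise comparisons. However, we know of no guarantee that they retain the discoveries of BH at a level close to $\alpha$, and they do not establish the validity of BH itself.

### 2.3 Proposed method: BH at a slightly random level

For $e=(i,j)$, define its *conflicts* as the comparisons that are weakened by raising $i$ or lowering $j$:
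$$C_e=\{(k,l)\in E:\ l=i\ \text{ or }\ k=j\}.\tag{2}$$
This relation is symmetric. Put
$$\Delta=\max_e|C_e|,\qquad \kappa=\frac{\Delta\log(2M)}{M}.$$
For all pairs, $\Delta=2K-3$ and $\kappa\sim4\log K/K$.

> **Algorithm 1: Pairwise comparison with batch conformal $p$-values**
>
> **Input:** Samples, ranks $(\eta_k)$, comparisons $E$, and a level $\alpha\in(0,1)$.
>
> **Step 1:** Compute the $p$-values (1).
>
> **Step 2:** Let $\delta\ge0$ solve $\delta-\log(1+\delta)=\kappa$. Draw $\xi$ uniformly from $[1,1+\delta]$, independently of the data.
>
> **Return:** The rejection set of $\mathrm{BH}(\alpha/\xi)$.

**Theorem 1 (Main result).** *For any $K$, $E$, sample sizes, ranks and distributions, the $p$-values (1) satisfy*
$$\int_0^1\left(\frac{\mathrm{FDR}(\alpha)}{\alpha}-\pi_0\right)_+\frac{d\alpha}{\alpha}\ \le\ \kappa .\tag{3}$$
*Moreover, for every $\alpha\in(0,1)$, the output $\mathcal R$ of Algorithm 1 has the following properties.*

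1. *Its FDR is at most $\alpha$.*
2. *It is consistent. It is also transitive if the groups share the same $n_k$ and $\eta_k$.*
3. *On every dataset, $\mathrm{BH}(\alpha/(1+\delta))\subseteq\mathcal R\subseteq\mathrm{BH}(\alpha)$, and $\delta\le\kappa+\sqrt{2\kappa}$.*

Inequality (3) concerns ordinary BH. It implies that the values of $\log\alpha$ at which $\mathrm{FDR}(\alpha)>(\pi_0+\varepsilon)\alpha$ have Lebesgue measure at most $\kappa/\varepsilon$. The following table gives the factors by which the two corrections divide the level for all pairs.

| $K$ | 10 | 25 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|
| Algorithm 1, worst draw | 3.1 | 2.5 | 1.8 | 1.3 | $\to1$ |
| Benjamini–Yekutieli | 4.4 | 6.3 | 9.1 | 13.7 | $\sim2\log K$ |

#### 2.3.1 Signed regression dependence

Theorem 1 follows from a result that is not specific to pairwise comparisons.

**Definition.** Let $E$ be any index set of size $M$, and let $C_e\subseteq E\setminus\{e\}$. A vector $p$ has *signed regression dependence* with conflicts $(C_e)$ if, for every $e\in E_0$, it has the law of some $\Psi(W,U)$, where $U\sim\mathrm{Unif}(0,1)$ is independent of $W$ and

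- $\Psi_e(W,u)\ge u$;
- $\Psi_f(W,u)$ is nondecreasing in $u$ for $f\notin C_e$;
- $\Psi_f(W,u)$ is nonincreasing in $u$ for $f\in C_e$.

Both $\Psi$ and $W$ may depend on $e$.

This is a coupling form of the partial positive dependence of Nguyen and Fithian (2025), with a sign imposed on the neighbors. For example, regression on the $e$-th statistic shows that one-sided Gaussian $z$-tests satisfy it with $C_e=\{f:\Sigma_{ef}<0\}$.

**Theorem 2.** *Suppose that $p$ has signed regression dependence, and that each index belongs to at most $\Delta$ conflict sets. Then (3) holds with $\kappa=\Delta\log(2M)/M$, and $\mathrm{BH}(\alpha/\xi)$ has FDR at most $\alpha$.*

**Proposition 3.** *The $p$-values (1) have signed regression dependence with conflicts (2).*

Theorem 2 places no limit on the strength of any dependence, or on the number of positive dependencies. If no group appears on both sides of the comparisons, then $\Delta=\delta=0$. This includes the single-reference setting of Lee et al. (2025).

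To explain the proof, condition on a null $p$-value being below $\alpha r/M$, and couple the resulting datasets across $r$. The contribution of this null to the FDR is at most $\alpha/M$ times the expected number of $r$ at which BH makes exactly $r$ rejections. Under positive dependence there is at most one such fixed point. We show that a conflict of rank $s$ creates an extra fixed point only on an interval of log-levels of length about $1/s$. The ranks can be taken in the *unconditioned* data, so these lengths can be summed over all nulls.

#### 2.3.2 A nonrandomized version

Randomization can be avoided if the benchmark is a step-down procedure. For $\lambda>0$, set
$$\gamma=\frac{\alpha}{1+\lambda\kappa/(1-\alpha)},\qquad a=\frac\gamma M,\qquad \tau=\inf_{t\ge a}\ t\left(1\vee\frac{aN(t)}{t}\right)^{\lambda}.\tag{4}$$

**Theorem 4.** *Under the assumptions of Theorem 2, rejecting $\{f:p_f\le\tau\}$ gives FDR at most $\alpha$. This rule rejects the $R$ smallest $p$-values whenever*
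$$p_{(r)}\le\gamma M^{-1/\lambda}\,\frac{(r-1)\vee1}{M}\quad\text{for all }r\le R.$$
*For the $p$-values (1), it also has property 2 of Theorem 1.*

For all pairs and fixed $\alpha$, taking $\lambda=\sqrt K$ gives $\gamma M^{-1/\lambda}=\alpha\{1-O(\log K/\sqrt K)\}$.

### 2.4 Necessity and sharpness of the correction

In the next theorem, all pairs are tested with (1). A *design* is a choice of odd sample sizes and continuous distributions, and every $T_k$ is the sample median.

**Theorem 5.** *For $K=16$, some design and level have $\mathrm{FDR}(\alpha)>\alpha$. For all sufficiently large $K$, the following hold.*

1. *Some design and level have $\mathrm{FDR}(\alpha)\ge c\,\alpha\log K$.*
2. *For some design, the integral in (3) is at least $c\log K/K$.*
3. *Let $Y>0$ be independent of the data, with a law depending only on $K$, and let $Y\ge1-\delta$ for some $\delta\ge0$. If $\mathrm{BH}(\min\{\alpha Y,1\})$ has FDR at most $\alpha$ for every design and every $\alpha$, then $\delta\ge c\sqrt{\log K/K}$.*

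The false discoveries in these examples are all between identical distributions. The lower bounds therefore apply to tests of equality as well.

### 2.5 A stronger notion of consistency

In Theorem 1, a non-rejection makes no claim. If it is instead read as an assertion of equality, then consistency forces the procedure to partition the groups and reject $P_i=P_j$ exactly for pairs in different blocks. Cohen and Sackrowitz (2012) study procedures of this form.

**Proposition 6.** *Let every group have size $n$. Independently assign it distribution $P$ or $Q\ne P$ with equal probability, and suppose that $\omega=1-\mathrm{TV}(P^n,Q^n)>0$. Any partition procedure with FDR at most $\alpha$ for the equality hypotheses satisfies*
$$\mathbb P(\text{at least one discovery})\le8\alpha/\omega+e^{-K\omega^2/2}.$$

For $P=\mathcal N(0,1)$ and $Q=\mathcal N(n^{-1/2},1)$, we have $\omega=2\Phi(-1/2)$, so the bound is $O(\alpha)+o(1)$ as $K\to\infty$. In the same model, for any fixed $\alpha$ and large odd $n$, Algorithm 1 with medians makes order $K^2$ discoveries with probability tending to one (Appendix A.6).

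### 2.6 Special cases: classical pairwise tests

For parametric models, let $H_{ij}$ state that the parameter of group $i$ is at most that of group $j$. Use the usual one-sided $p$-value when the estimate for $i$ exceeds that for $j$, and use $1$ otherwise.

**Proposition 7.** *The following hold for arbitrary group sizes, with conflicts (2).*

1. *Fisher exact tests of binomial proportions and exact conditional tests of Poisson rates have signed regression dependence. Hence Theorems 2 and 4 apply.*
2. *For pooled-variance $t$-tests in the homoscedastic normal one-way layout, (3) holds with the integral restricted to $(0,1/2)$. Hence $\mathrm{BH}(\alpha/\xi)$ has FDR at most $\alpha$ for $\alpha\le1/2$.*

## 3 Discussion

All pairs of distributions can be compared with exact FDR control, consistent conclusions, and a nominal level that approaches that of uncorrected BH. The logarithmic inflation allowed by the general theory does occur, but only on a thin set of levels.

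Several questions remain. The designs in Theorem 5 have very unequal sample sizes and small levels, so they do not decide whether unmodified BH is valid for the $p$-values (1) in balanced designs. Our optimality statement concerns random rescalings of BH, and other procedures might have a smaller cost. Finally, our arguments use an ordered score and do not cover omnibus statistics such as kernel distances.

## Appendix A: Proofs of theorems

### A.1 Supporting lemma

Define the weights
$$w_r=\log\left(1+\frac1{(r-1)\vee1}\right),\qquad\text{so that}\qquad\sum_{r=1}^Mw_r=\log(2M).\tag{5}$$
Let $R^e_\alpha(p)$ be the BH rejection count after $p_e$ is replaced by zero.

**Lemma 8 (Counting fixed points).** *Fix $e\in E$, a set $C\subseteq E\setminus\{e\}$, a bijection $\mathrm{rk}:E\to[M]$, and a measurable path $q:(0,u_0)\to[0,1]^E$ with $u_0\le1$. Call the indices outside $C\cup\{e\}$ ordinary. Call $f\in C$ active at $u$ if $q_f(u)\le u$. Assume that*

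*(a) $q_g$ is nondecreasing for every ordinary $g$;*

*(b) an index that is active at $u$ is active at every larger value;*

*(c) if $f$ is active at $u$, then $q_g(u)\le u$ for every ordinary $g$ with $\mathrm{rk}(g)<\mathrm{rk}(f)$.*

*Then $\nu(\alpha)=\#\{r\in[M]:R^e_\alpha(q(\alpha r/M))=r\}$ satisfies*
$$\int_0^{u_0}(\nu(\alpha)-1)_+\frac{d\alpha}\alpha\le\sum_{f\in C}w_{\mathrm{rk}(f)}.$$
*If $C$ is empty, then $\nu(\alpha)\le1$ for every $\alpha$.*

*Proof.* **Step 1: locating the fixed points.** Put
$$N(t,u)=1+\#\{f\ne e:q_f(u)\le t\},\qquad h(u)=\log\frac{u}{N(u,u)},$$
and define
$$\mathcal U=\left\{u\in(0,u_0):\ \frac u{N(u,u)}<\frac t{N(t,u)}\ \text{ for all }t>u\right\}.$$
This set does not depend on $\alpha$.

Let $a=\alpha/M$, let $r$ be counted by $\nu(\alpha)$, and put $u=ar$. Then $N(u,u)=r$. Suppose that $s=N(t,u)$ satisfied $as\ge t$ for some $t>u$. Then $s>r$ and $N(as,u)\ge s$, contradicting the maximality of $r$. Hence $u\in\mathcal U$ and $h(u)=\log a$, so
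$$\nu(\alpha)\le\#\{u\in\mathcal U:h(u)=\log(\alpha/M)\}.\tag{6}$$

**Step 2: a correction that makes $h$ increasing.** List $C$ as $f_1,\dots,f_d$ in increasing order of rank. Let $\Lambda_k=\sum_{\ell\le k}w_{\mathrm{rk}(f_\ell)}$, with $\Lambda_0=0$. Let $A(u)$ count the active indices; it is nondecreasing by (b). Let $G(u)$ count the ordinary $g$ with $q_g(u)\le u$.

Take $v<u$ in $\mathcal U$. We have $N(u,u)=1+G(u)+A(u)$, and (a) gives $N(u,v)\ge1+G(u)+A(v)$. Applying the defining property of $v\in\mathcal U$ with $t=u$ yields
$$h(v)-h(u)<\log\frac{N(u,u)}{N(u,v)}\le\sum_{\ell=A(v)+1}^{A(u)}\log\left(1+\frac1{G(u)+\ell}\right).$$

If $\ell\le A(u)$, some index active at $u$ has rank at least $\mathrm{rk}(f_\ell)$. By (c), $G(u)$ counts every ordinary index ranked before $f_\ell$. Allowing one place for $e$, we obtain $\mathrm{rk}(f_\ell)\le G(u)+\ell+1$. The $\ell$-th summand is therefore at most $w_{\mathrm{rk}(f_\ell)}$. This shows that
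$$u\mapsto h(u)+\Lambda_{A(u)}\quad\text{is strictly increasing on }\mathcal U.\tag{7}$$
When $C$ is empty, (6) and (7) give $\nu\le1$.

**Step 3: counting.** Put $b_0=-\infty$ and $b_{d+1}=+\infty$. For $k\in[d]$, let
$$b_k=\sup\{h(u)+\Lambda_{A(u)}:u\in\mathcal U,\ A(u)<k\},$$
where $\sup\emptyset=-\infty$. Write $x=\log(\alpha/M)$. By (7), for each $k$ there is at most one $u\in\mathcal U$ with $A(u)=k$ and $h(u)=x$. If it exists, then $b_k\le x+\Lambda_k\le b_{k+1}$. Thus, apart from finitely many $x$,
$$\nu(\alpha)\le\sum_{k=0}^d\mathbf 1\{b_k-\Lambda_k\le x<b_{k+1}-\Lambda_k\}=1+\sum_{k=1}^d\mathbf 1\{b_k-\Lambda_k\le x<b_k-\Lambda_{k-1}\}.$$
The equality follows by writing each indicator as a difference of two half-line indicators. The intervals in the last sum have total length at most $\Lambda_d$. ∎

### A.2 Proof of Theorem 2

Fix $e\in E_0$ and put $a=\alpha/M$. If BH makes $r$ rejections including $e$, then $p_e\le ar$. Lowering $p_e$ changes no count at a threshold of at least $ar$, so $R^e_\alpha(p)=r$. Using $\Psi_e(W,U)\ge U$, we get
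$$\begin{aligned}\mathbb E\frac{\mathbf 1\{e\text{ rejected}\}}{R_\alpha\vee1}&\le\sum_{r=1}^M\frac1r\,\mathbb P\{U\le ar,\ R^e_\alpha(\Psi(W,U))=r\}\\&=a\sum_{r=1}^M\mathbb P\{R^e_\alpha(\Psi(W,arU))=r\}=a\,\mathbb E\,\nu_e(\alpha).\end{aligned}\tag{8}$$
Here $\nu_e$ is the count in Lemma 8 for the path $q(u)=\Psi(W,uU)$.

Take $C=C_e$ and $u_0=1$. Rank the coordinates of $q(1)=\Psi(W,U)$ increasingly, breaking ties by a fixed order on $E$. Conditions (a) and (b) follow from the monotonicity of $\Psi$. For (c), if $f$ is active and an ordinary $g$ is ranked before it, then
$$q_g(u)\le q_g(1)\le q_f(1)\le q_f(u)\le u .$$

For every $e$, the vector $q(1)$ has the law of $p$. Write $\mathrm{rk}_p$ for the ranking of $p$, and put $\Lambda^e(p)=\sum_{f\in C_e}w_{\mathrm{rk}_p(f)}$. Each $f$ lies in at most $\Delta$ conflict sets, so (5) gives
$$\frac1M\sum_{e\in E_0}\Lambda^e(p)\le\kappa\quad\text{for every }p.\tag{9}$$
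By (8),
$$\left(\frac{\mathrm{FDR}(\alpha)}\alpha-\pi_0\right)_+\le\frac1M\sum_{e\in E_0}\mathbb E(\nu_e(\alpha)-1)_+.$$
Integrating this and applying Lemma 8 and (9) proves (3).

If $\kappa>0$, the FDR of $\mathrm{BH}(\alpha/\xi)$ equals
$$\frac\alpha\delta\int_1^{1+\delta}\frac{\mathrm{FDR}(\alpha/x)}{\alpha/x}\,\frac{dx}x\le\frac\alpha\delta\{\pi_0\log(1+\delta)+\kappa\}\le\alpha.$$
If $\kappa=0$, then $\nu_e\le1$, and (8) gives the bound directly. ∎

### A.3 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Lee et al. (2025) couple the ranks at two values of a batch conformal $p$-value. We give an explicit version of that idea which couples all values at once and follows both samples.

Fix a true null $e=(i,j)$. Generate each sample by applying its quantile function $Q_k$ to independent uniforms. The null states that $Q_i\le Q_j$. Sort the $n_i+n_j$ uniforms of groups $i$ and $j$, and record their labels as a word in the letters $i,j$. This word is uniformly distributed and independent of the sorted values.

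Let $J^*$ count the letters $j$ before the $\eta_i$-th letter $i$. Then $\mathbb P(J^*\ge r)=\varphi_{ij}(r)$. Given $J^*=r$, the parts before and after that letter are independent uniform words with the prescribed numbers of letters.

Let $L_0$ consist of $\eta_i-1$ letters $i$. Obtain $L_{r+1}$ from $L_r$ by inserting a $j$ in a uniformly chosen gap, including the two ends. Every possible result arises in $r+1$ ways, so each $L_r$ is uniform. Independently construct $L'_0,L'_1,\dots$ in the same way, starting from $n_i-\eta_i$ letters $i$. The concatenation
$$L_r\ \ i\ \ L'_{n_j-r}$$
has the law of the word given $J^*=r$. Passing from $r$ to $r+1$ moves one letter $j$ to the left. With the sorted values fixed, every order statistic of group $i$ therefore weakly increases, and every order statistic of group $j$ weakly decreases.

Let $W$ consist of these two sequences of words, the sorted values, and the other samples. Put $r(u)=\max\{r:\varphi_{ij}(r)\ge u\}$, and let $\Psi(W,u)$ be the $p$-values computed from the word with index $r(u)$. Since $r(U)$ has the law of $J^*$, the vector $\Psi(W,U)$ has the law of $p$.

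As $u$ increases, group $i$ moves down and group $j$ moves up. Each $p_{kl}$ is nonincreasing in the order statistics of $k$ and nondecreasing in those of $l$. This gives the required monotonicity.

Finally, $Q_j(v')<Q_i(v)$ implies $v'<v$, because $Q_i\le Q_j$. Hence $J_{ij}\le r(u)$, even when there are ties. It follows that $\Psi_e(W,u)\ge\varphi_{ij}(r(u))\ge u$. ∎

*Proof of Theorem 1.* Inequality (3) and property 1 follow from Theorem 2 and Proposition 3.

The output has the form $\{f:p_f\le t\}$ with $t<1$. Every rejected pair has $T_i>T_j$, so there is no cycle. Suppose that the sizes and ranks are equal, and that $(i,j)$ and $(j,k)$ are rejected. Then $T_i>T_j>T_k$ and $J_{ik}\ge J_{jk}$, so $p_{ik}\le p_{jk}\le t$. This proves property 2.

The inclusions in property 3 hold because BH is monotone in its level. With $s=\sqrt{2\kappa}$, the inequality $\log(1+s+s^2/2)\le s$ gives $\delta\le s+s^2/2$. ∎

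### A.4 Proof of Theorem 4

Taking $t=\gamma$ in (4) shows that $a\le\tau\le\gamma$. For $a\le t<\tau$, the definition forces $aN(t)>t$. Hence $aN(\tau)\ge\tau$ if $\tau>a$. The same inequality holds if $\tau=a$ and there is a rejection. The FDR is therefore at most
$$a\sum_{e\in E_0}\mathbb E\frac{\mathbf 1\{p_e\le\tau\}}{\tau}.\tag{10}$$

We combine the masking idea of Nguyen and Fithian (2025) with a crossing argument of the kind used for positive dependence (Blanchard and Roquain, 2008). Fix $e$ and $W$, and let $\tau(u)$ be the threshold for $\Psi(W,u)$. Let $G(t,u)$ and $D(t,u)$ count its coordinates that are at most $t$, outside and inside $C_e$ respectively. Define $\tau^-(u)$ by using $G$ in place of $N$ in (4), and put
$$k(u)=\sup_t\log\left(1+\frac{D(t,u)}{G(t,u)\vee1}\right).$$
Then $\tau^-$ is nonincreasing and $k$ is nondecreasing. Since $t\ge a$ in (4), replacing $G$ by $G\vee1$ leaves $\tau^-$ unchanged. Thus
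$$\tau^-(u)\le\tau(u)\le e^{\lambda k(u)}\tau^-(u).$$

Let $u_*=\sup\{u:u\le\tau^-(u)\}$. For $u<u_*$, we have $\tau(u)\ge u_*$. For $u>u_*$, we have $\tau^-(u)\le u_*$. In that case $u\le\tau(u)$ implies $u\le\gamma$, and hence $u\le u_*e^{\lambda k(\gamma)}$. Consequently,
$$\int_0^1\frac{\mathbf 1\{u\le\tau(u)\}}{\tau(u)}\,du\le1+\int_{u_*}^{u_*e^{\lambda k(\gamma)}}\frac{du}u=1+\lambda k(\gamma).$$

At fixed $(t,u)$, the $\ell$-th smallest conflict has rank at most $G+\ell$ when $\ell\le D$. Its weight is thus at least $\log\{((G\vee1)+\ell)/((G\vee1)+\ell-1)\}$. Summing over $\ell$ gives $k(u)\le\Lambda^e(\Psi(W,u))$. By monotonicity,
$$(1-\gamma)\,\mathbb Ek(\gamma)\le\mathbb Ek(U)\le\mathbb E\Lambda^e(p).$$
Now (9) and (10) bound the FDR by $\gamma\{1+\lambda\kappa/(1-\gamma)\}\le\alpha$.

For the second claim, let $b=aM^{-1/\lambda}$. If $a\le t<p_{(R)}$, then $r=N(t)$ satisfies $1\le r<R$ and $t<p_{(r+1)}\le br$. The expression minimized in (4) is then at least $a(a/b)^\lambda=\gamma\ge p_{(R)}$. For $t\ge p_{(R)}$, it is at least $t$. Hence $\tau\ge p_{(R)}$.

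The proof of property 2 applies to any threshold below one, which gives the last claim. ∎

### A.5 Proof of Theorem 5

**Step 1: the designs.** Fix integers $B,L\ge1$, put $s_\ell=(4^\ell-1)/3$, and suppose that $K\ge3B+s_L$. Let $m$ and $n$ be large odd integers, and put $\theta_\ell=4^\ell2^{-m}$. We use the following groups.

- There are $2B$ *small* groups of size $n$ and $B$ *large* groups of size $n^2$, all uniform on $(0,1)$.
- For each $\ell\in[L]$, there are $4^{\ell-1}$ *markers* of tier $\ell$. They have size $m-2\ell$ and are uniform on $[x_\ell,x_\ell+1/n]$, where $x_\ell=\frac12+\Phi^{-1}(\theta_{\ell-1})/(2\sqrt n)$.
- Any remaining groups have size one and are uniform on $(-2,-1)$.

Put $\alpha_m=M\theta_0/B$. With $K$ fixed, define
$$g(x)=\liminf_{m\to\infty}\ \liminf_{n\to\infty}\ \frac{\mathrm{FDR}(x\alpha_m)}{x\alpha_m}.$$
Let $I=(1,1+1/(4B))$. We will prove that, for irrational $x>0$,
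$$g(x)\ge\frac{3B(3B-1)}M+\frac{2B^2}M\left(\frac{1+3L/4}x-1\right)\mathbf 1\{x\in I\}.\tag{11}$$
Below, $\alpha=x\alpha_m$ and $a=\alpha/M=x\theta_0/B$.

**Step 2: the limit as $n\to\infty$.** The number $\varphi_{ij}(r)$ is the probability that the median of $n_i$ uniforms exceeds the $r$-th smallest of $n_j$ independent uniforms. For two $\mathrm{Unif}(0,1)$ samples of diverging sizes, asymptotic equicontinuity of the empirical process gives $J_{ij}/n_j=\frac12+T_i-T_j+o_P(n_j^{-1/2})$. The normal approximation for central order statistics then gives
$$\varphi_{ij}(J_{ij})=\Phi\left(\frac{2(T_j-T_i)}{\sqrt{1/n_i+1/n_j}}\right)+o_P(1).\tag{12}$$

The variables $2\sqrt{n_k}(T_k-\frac12)$ of the small and large groups converge to independent standard normals $Z_k$. Values above $1/3$ play no role at our levels. Apart from such values, the limiting $p$-values are as follows, for $j$ small, $l$ large, and $k$ a marker of tier $\ell$:

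- $p_{ii'}=\Phi((Z_{i'}-Z_i)/\sqrt2)$ if $i,i'$ are both small or both large;
- $p_{lj}=\Phi(Z_j)$ and $p_{jl}=\Phi(-Z_j)$;
- $p_{lk}=\theta_\ell$;
- $p_{jk}=\theta_\ell$ if $\Phi(Z_j)>\theta_{\ell-1}$, and $p_{jk}=1$ otherwise.

For the last two formulas, a median above the whole marker sample gives a $p$-value tending to $2^{-(m-2\ell)}=\theta_\ell$. The median of a large group is $\frac12+O_P(1/n)$, so it lies above every marker with probability tending to one.

All other $p$-values exceed $\alpha$ when $m$ is large. Those involving a singleton are at least $1/2$. Those testing a marker above a small or large group are at least $1/2-o_P(1)$. A comparison of two markers has $p$-value at least $\mathbb E\beta^m$, where $\beta$ is the median of $m-2\ell$ uniforms for some $\ell$. The probability that $\beta\ge\frac12(1+m^{-1/2})$ stays bounded away from zero. Hence $\mathbb E\beta^m\ge c\,\theta_0(1+m^{-1/2})^m$, which eventually exceeds $\alpha$.

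Since $x$ is irrational, no threshold $ar$ equals any $\theta_\ell$. The rejection sets therefore converge in distribution to those of this limiting model. We count only the errors among small and large groups.

**Step 3: reduction to one extreme comparison.** Group these $3B(3B-1)$ nulls into *bundles* with identical $p$-values. For each small $j$, the sets $\{(l,j):l\text{ large}\}$ and $\{(j,l):l\text{ large}\}$ are bundles of size $B$. The other bundles are singletons.

Each bundle has a uniform $p$-value, obtained by applying $\Phi$ to a standard normal. The normals of distinct bundles have correlation at most $1/\sqrt2$. Put $\alpha'=\alpha\vee\theta_L=\Phi(-z)$. By considering the sum of two such normals, the probability that both bundles have $p$-values at most $\alpha'$ is bounded by
$$\Phi\left(-2z\big/\sqrt{2+\sqrt2}\right)=o(\alpha)\qquad(m\to\infty).$$

Suppose that bundle $b$ has $p$-value $u$, and that all other bundles exceed $\alpha'$. The relevant marker $p$-values are then determined by $u$. They are nonincreasing in $u$ if $b=\{(l,j):l\text{ large}\}$, and constant otherwise.

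Let $\rho_b(u)$ be the BH count with these marker values, with $b$ set to zero, and with all remaining $p$-values set to one. This function is nondecreasing. When $u\le a\rho_b(u)$, the bundle is rejected and BH makes $\rho_b(u)$ rejections. Hence the limiting FDR is at least
$$a\sum_b|b|\,\Gamma_b-o(\alpha),\qquad\text{where}\quad\Gamma_b=\int_0^1\frac{\mathbf 1\{u\le a\rho_b(u)\}}{a\rho_b(u)}\,du .$$
Let $u_*=\inf\{u:u>a\rho_b(u)\}>0$. For $u<u_*$, monotonicity gives $u\le a\rho_b(u)\le u_*$. Thus $\Gamma_b\ge1$ for every bundle.

**Step 4: the exceptional levels.** Let $x\in I$ and $b=\{(l,j):l\text{ large}\}$. Take $u\in(\theta_{\ell-1},\theta_\ell)$ with $\ell\in[L]$, or take $u<\theta_0$ and $\ell=0$. Group $j$ is then above exactly the markers of tiers at most $\ell$. With $b$ set to zero, the number of $p$-values at most $\theta_h$, for $0\le h\le L$, is
$$B+3Bs_h-(s_h-s_\ell)_+=B4^h-(s_h-s_\ell)_+.$$

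For $h=\ell$, multiplying this count by $a$ gives $x\theta_\ell>\theta_\ell$. For $h>\ell$, we have $s_h-s_\ell\ge4^{h-1}$, so the product is at most $x\theta_h(1-1/(4B))<\theta_h$. Therefore $\rho_b(u)=B4^\ell$, and
$$\Gamma_b\ge\frac1x+\sum_{\ell=1}^L\frac{\theta_\ell-\theta_{\ell-1}}{x\theta_\ell}=\frac{1+3L/4}x.$$
These bundles contain $2B^2$ hypotheses in total. This proves (11).

**Step 5: conclusions.** For $K=16$, take $B=5$ and $L=1$. As $x\downarrow1$, the right side of (11) tends to $33/32$.

For large $K$, take $L=\lfloor\frac13\log_4K\rfloor$ and $B=\lfloor(K-s_L)/3\rfloor$. Put $\varepsilon=1-3B(3B-1)/M$. Then $2/K\le\varepsilon=O(K^{-2/3})$, and (11) gives
$$g(x)\ge1-\varepsilon+c\log K\cdot\mathbf 1\{x\in I\}\tag{13}$$
for irrational $x$. Claim 1 follows. Claim 2 follows from Fatou's lemma, because $\int_Idx/x\ge c/K$.

For claim 3, we may assume that $\delta\le1/2$. For all but countably many $y>0$, the variable $yY$ is almost surely irrational. For such $y$, apply the assumed FDR bound at $\alpha=y\alpha_m$. Using Fatou's lemma twice gives
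$$\mathbb E[Y g(yY)]\le1.\tag{14}$$
In particular, $\mathbb EY\le1/(1-\varepsilon)\le1+2\varepsilon$.

Put $\zeta=\delta+2\varepsilon$. Markov's inequality for $Y-(1-\delta)$ shows that $Y\in[1-\delta,1-\delta+2\zeta]$ with probability at least $1/2$. This interval can be covered by $O(\zeta K)$ intervals $y^{-1}I$ with admissible $y$. One of them has probability at least $c/(\zeta K)$. For that $y$, (13) and (14) give
$$1\ge(1-\varepsilon)(1-\delta)+\frac{c'\log K}{\zeta K}.$$
Thus $\zeta^2\ge c'\log K/K$. Since $\varepsilon=o(\sqrt{\log K/K})$, the claim follows. ∎

### A.6 Proof of Proposition 6

Given the data, the assignments of the groups are independent. Let $m_k\in[0,1/2]$ be the smaller of the two posterior probabilities for group $k$. The $m_k$ are i.i.d. with mean $\omega/2$; write $\bar m$ for their average. The posterior probability that $P_i=P_j$ is a convex combination of the two posterior probabilities of either group. It is therefore at least $(m_i+m_j)/2$.

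Suppose that $s\ge1$ groups lie outside the largest block of the output. Every group is then separated from at least $s$ others, and at most $sK$ unordered pairs are rejected. The posterior mean of the false discovery proportion is at least
$$\frac{(s/2)\sum_km_k}{sK}=\frac{\bar m}2.$$
Hence $\alpha\ge(\omega/8)\,\mathbb P(s\ge1,\ \bar m\ge\omega/4)$. Hoeffding's inequality gives $\mathbb P(\bar m<\omega/4)\le e^{-K\omega^2/2}$, which completes the proof. ∎

For the normal example in Section 2.5, apply (12) to the scores transformed by $\Phi$. By contiguity, it remains valid when $P_i=Q$ and $P_j=P$. For fixed $t<1/2$, it gives
$$\mathbb P(p_{ij}\le t\mid P_i=Q,\ P_j=P)\to\Phi\big(\Phi^{-1}(t)+\pi^{-1/2}\big)\qquad(n\to\infty).$$
The ratio of this limit to $t$ diverges as $t\downarrow0$. We can therefore fix $t$ so that, for all large odd $n$, the unconditional probability $\mathbb P(p_{ij}\le t)$ exceeds $2t/\alpha$. By the law of large numbers for U-statistics, $N(t)>2tM/\alpha$ with probability tending to one as $K\to\infty$. Once $\delta\le1$, Algorithm 1 rejects all of these hypotheses.

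### A.7 Proof of Proposition 7

*Part 1.* Let $X_k$ be the counts, and fix a true null $(i,j)$. Let $W$ consist of $X_i+X_j$ and the other counts. Generate $X_i$ as $\max\{x:\mathbb P(X_i\ge x\mid W)\ge U\}$. As $U$ increases, $X_i$ decreases and $X_j$ increases. By the monotone likelihood ratio property, this conditional tail is at most its value under equal parameters. Thus $p_{ij}\ge U$.

It remains to check that the tests are monotone in the counts. Under equal parameters, let $V_s$ have the law of the first count given a total of $s$. It is hypergeometric or binomial, so one further draw gives a coupling with $V_s\le V_{s+1}\le V_s+1$. Hence $\mathbb P(V_{x+y}\ge x)$ is nonincreasing in $x$ and nondecreasing in $y$. Setting the $p$-value to one unless the first estimate is larger preserves both properties.

*Part 2.* Take the error variance to be one, and let $s^2$ be its pooled estimate on $d$ degrees of freedom. For $f=(k,l)$, put $D_f=(\bar X_k-\bar X_l)/\sqrt{1/n_k+1/n_l}$. Let $\bar G$ be the $t_d$ survival function, and let $t=\bar G^{-1}$.

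Fix a true null $e$, and put $Z=D_e-\mathbb ED_e\ge D_e$. Write $D_f=Y_f+\rho_fZ$, where $Y$ is independent of $(Z,s)$. We have $\rho_f\le0$ on $C_e$ and $\rho_f\ge0$ elsewhere. The variables $Y$, $V=Z^2+ds^2$ and $U=\bar G(Z/s)$ are independent. Also, $U$ is uniform and $U\le p_e$. Thus (8) holds for the path defined by
$$s(u)=\sqrt{\frac V{d+t(uU)^2}},\qquad Z(u)=s(u)\,t(uU),\qquad D_f(u)=Y_f+\rho_fZ(u).$$

We verify the conditions of Lemma 8 with $u_0=1/2$. On this range, $Z(u)$ is positive and decreasing, and $s(u)$ is increasing. For ordinary $g$, the positive part of $D_g(u)/s(u)$ is therefore nonincreasing. This gives (a).

A conflict $f$ is active exactly when
$$Y_f\ge Z(u)\left\{|\rho_f|+\frac{t(u)}{t(uU)}\right\}.$$
The logarithm of the absolute value of a $t_d$ variable has density proportional to $e^y(1+e^{2y}/d)^{-(d+1)/2}$, which is log-concave. Hence $y\mapsto\log\bar G(e^y)$ is concave and decreasing, and so is its inverse $v\mapsto\log t(e^v)$. It follows that $t(u)/t(uU)$ is nonincreasing in $u$. This gives (b).

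Finally, let $Z^0=\pm Z(1/2)$ with an independent fair sign, and rank the values $D^0_f=Y_f+\rho_fZ^0$ decreasingly. We have $Z(u)\ge Z^0$. If an ordinary $g$ precedes a conflict $f$, then $D_g(u)\ge D_g^0\ge D_f^0\ge D_f(u)$. This gives (c).

For every $e$, the vector $D^0$ has the law of $D$. The summation in (9) and the rest of the proof of Theorem 2 therefore apply, with ranks computed from $D$. ∎
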